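# Sharp Bounds for Guignard Constraint Qualifications on Level Sets in Nonsmooth Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A locally Lipschitz multiobjective problem with $p$ objectives and $n$ variables is considered. Gupta and Srivastava [Filomat 31 (2017), 781–797] derived Karush-Kuhn-Tucker (KKT) conditions from a Guignard qualification on the level set of one objective, assuming $\partial^c$-quasiconcave objectives and a convex feasible set. We determine what remains true at an efficient solution, without convexity, when the qualification is imposed on all level sets of $p-1-s$ objectives. If the objectives are differentiable and the cone generated by the subgradients of the data is closed, the multipliers can be chosen so that at most $\min\{p,2^{n-1}s\}$ objective multipliers vanish. For $n\ge2$ this number is attained by a problem with a nonsmooth constraint. For $\partial^c$-quasiconcave objectives the same result holds if $(n-2)s\le1$. If $(n-2)s\ge2$, then for every $p>s$ all objective multipliers can be forced to vanish, even with concave piecewise linear objectives and one polynomial constraint.

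2020 *Mathematics Subject Classification.* Primary 90C29; Secondary 90C46, 49J52, 52A37

*Keywords.* Multiobjective optimization, Guignard constraint qualification, KKT conditions, locally Lipschitz functions, fractional illumination

## 1. Introduction

The KKT conditions of a multiobjective problem are called weak if some objective has a positive multiplier, and strong if all objectives do. The classical Guignard qualification, which suffices for one smooth objective, does not give even weak KKT conditions for several; see Wang and Yang [16]. One remedy is to strengthen the condition on the feasible set. For smooth problems, the weakest conditions of this kind were found by Haeser and Ramos [7] and by Stein and Volk [14]. Another remedy is to impose Guignard's condition on level sets of the objectives.

Maeda [9] took the second route. He obtained strong KKT conditions from the sets $Q^i$, in which all objectives but one are treated as constraints. Li and Zhang [8] and Giorgi et al. [4] extended his approach to locally Lipschitz problems.

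Rizvi et al. [11] and Burachik and Rizvi [1] replaced $Q^i$ by the simpler sets $M^i$, which involve a single objective. Abadie type conditions in this line of work have been studied for Lipschitz data; see Xiao et al. [17]. Gupta and Srivastava [6] introduced a nonsmooth Guignard qualification (GGCQ) on the sets $M^i$. Their Theorems 3.3 and 3.4 give weak KKT conditions when the objectives are $\partial^c$-quasiconcave, a certain cone is closed and the feasible set is convex.

In this paper we ask how many objectives the level sets must involve once convexity is dropped. We impose the qualification at an efficient solution on all level sets of $p-1-s$ objectives. Thus $s=0$ corresponds to the sets $Q^i$, and $s=p-2$ to the sets $M^i$. Our contribution concerns $s\ge1$. Under the closedness assumptions of Theorem 3.3, and for $n\ge2$, the answer is as follows.

1. For differentiable objectives and Lipschitz constraints, the largest number of objective multipliers that can be forced to vanish is exactly $\min\{p,2^{n-1}s\}$.
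2. For the $\partial^c$-quasiconcave objectives of [6], this number is the same if $(n-2)s\le1$, and it is $p$ otherwise.

In particular, for $\partial^c$-quasiconcave objectives in four or more variables, the Guignard inclusions on all level sets of at most $p-2$ objectives together do not imply weak KKT conditions.

The proofs reduce the question to an intersection problem for convex sets in $\mathbb R^{n-1}$. For differentiable objectives this is the fractional illumination problem of Naszódi [10], recently solved by Gorodzha [5], whose argument we use. For nonsmooth objectives a different problem arises, which we solve here.

The paper has four sections. Section 2 fixes the notation. Section 3 introduces the qualifications and proves the KKT theorems. Section 4 gives the examples which show that these theorems are sharp.

## 2. Notations and Preliminaries

We write $cl$, $co$, $cone$, $lin$ and $ri$ for closure, convex hull, generated cone, linear hull and relative interior, with $cone\,\emptyset=lin\,\emptyset=\{0\}$. The Euclidean norm is $\|\cdot\|$, and $e_1,e_2,\dots$ are the standard unit vectors.

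**Definition 2.1.** The tangent cone to $X\subseteq\mathbb R^n$ at $\bar x\in X$ is the closed cone
$$T(X;\bar x)=\{v:\ \exists\, v_k\to v,\ \varepsilon_k\downarrow0\ \text{ with }\ \bar x+\varepsilon_kv_k\in X\}.$$

For a locally Lipschitz function $\phi$, let $\phi^o(\bar x;v)$ and $\partial^c\phi(\bar x)$ be its Clarke directional derivative and subdifferential. We use the following facts from [2]. The set $\partial^c\phi(\bar x)$ is nonempty, compact and convex, and its support function is $\phi^o(\bar x;\cdot)$. It contains $\nabla\phi(\bar x)$ if $\phi$ is differentiable at $\bar x$. Also $\partial^c(-\phi)(\bar x)=-\partial^c\phi(\bar x)$.

**Definition 2.2.** [6] The function $\phi$ is *$\partial^c$-quasiconcave* at $\bar x$ if $\phi(x)\ge\phi(\bar x)$ implies $(-\phi)^o(\bar x;x-\bar x)\le0$, that is, $\langle\xi,x-\bar x\rangle\ge0$ for all $\xi\in\partial^c\phi(\bar x)$.

Every concave function on $\mathbb R^n$ has this property.

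**Definition 2.3.** Let $(B_i)_{i\in N}$ be a finite nonempty family of nonempty compact convex subsets of $\mathbb R^{n-1}$, with repetitions allowed. Put
$$\sigma_i(y)=\max_{b\in B_i}\langle b,y\rangle,\qquad \sigma(y)=\min_{i\in N}\sigma_i(y),$$
$$R_i=\{y:\sigma_i(y)=\sigma(y)\},\qquad U_i=\{u:\langle u,y\rangle\le\sigma(y)\ \ \forall\,y\in R_i\}.$$
The *depth* of the family is the largest size of a set $E\subseteq N$ with $\bigcap_{j\in E}U_j\ne\emptyset$.

Each $R_i$ is a closed cone, and $B_i\subseteq U_i$. Translating all the sets $B_i$ by one vector translates the sets $U_i$ by that vector.

A direction $w$ *illuminates* a point $b$ of a convex body $P$ if $b+\varepsilon w$ is interior to $P$ for some $\varepsilon>0$. Consider finite systems of directions with nonnegative weights such that each boundary point is illuminated by directions of total weight at least $1$. The *fractional illumination number* $I^*(P)$ is the infimum of the total weights of these systems [10]. We need the next result only for an equality case.

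**Lemma 2.1.** [5, Theorem 1] *Every convex body $P\subseteq\mathbb R^l$ satisfies $I^*(P)\le2^l$, with equality if and only if $P$ is a parallelotope.*

## 3. Guignard Qualifications on Level Sets and Kuhn Tucker Conditions

As in [6], the problem is
$$\text{(MOP)}\qquad\text{Minimize } f(x)\quad\text{subject to}\quad g(x)\leqq0,\quad h(x)=0.$$
Here $f:\mathbb R^n\to\mathbb R^p$ and $g:\mathbb R^n\to\mathbb R^m$ are locally Lipschitz, $h:\mathbb R^n\to\mathbb R^r$ is differentiable, and $\leqq$ is the componentwise order. Let $S$ be the feasible set and $I=\{1,\dots,p\}$. Fix $\bar x\in S$ and put $J(\bar x)=\{j:g_j(\bar x)=0\}$.

**Definition 3.1.** The point $\bar x$ is *efficient* if no $x\in S$ satisfies $f(x)\leqq f(\bar x)$ and $f(x)\ne f(\bar x)$.

**Definition 3.2.** A *multiplier* at $\bar x$ is a triple $(\lambda,\mu,\nu)\in\mathbb R^p_+\times\mathbb R^m_+\times\mathbb R^r$ such that $\mu_j=0$ for $j\notin J(\bar x)$ and
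$$\sum_i\lambda_if_i^o(\bar x;v)+\sum_j\mu_jg_j^o(\bar x;v)+\sum_k\nu_k\nabla h_k(\bar x)v\ge0\qquad\forall\,v\in\mathbb R^n.\tag{3.1}$$
The *weak KKT conditions* hold if some multiplier has $\lambda\ne0$.

For $A\subseteq I$ define the level set and its linearizing cone by
$$M^A=\{x\in S:f_i(x)\le f_i(\bar x)\ \forall\,i\in A\},$$
$$L^A=\{d:f_i^o(\bar x;d)\le0\ \forall\,i\in A,\ \ g_j^o(\bar x;d)\le0\ \forall\,j\in J(\bar x),\ \ \nabla h(\bar x)d=0\}.$$
Then $M^\emptyset=S$, $M^{\{i\}}=M^i$ and $M^{I\setminus\{i\}}=Q^i$. For an integer $s$ with $0\le s\le p-1$ we consider two qualifications.

**(GCQ$_s$)** $\quad L^I\subseteq cl\,co\,T(M^A;\bar x)$ for all $A\subseteq I$ with $|A|=p-1-s$.

**(SGCQ$_s$)** $\quad L^A\subseteq cl\,co\,T(M^A;\bar x)$ for all $A\subseteq I$ with $|A|\le p-1-s$.

Since $L^I\subseteq L^A$, the second implies the first. Our positive results assume only (GCQ$_s$), while our examples satisfy (SGCQ$_s$).

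Condition (GCQ$_0$) is the Clarke form of Maeda's qualification. Condition (GGCQ) of [6] requires $L^{\{i\}}\subseteq cl\,co\,T(M^i;\bar x)$ for at least one $i$. When required for every $i$, it lies between (SGCQ$_{p-2}$) and (GCQ$_{p-2}$).

We first attach a family of convex sets to a descent direction $d$. Let $N\subseteq I$ be nonempty. Suppose that for each $i\in N$ we have $f_i^o(\bar x;d)<0$, and that $f_i$ is differentiable or $\partial^c$-quasiconcave at $\bar x$. Rescale $d$ and choose orthonormal coordinates $(y,t)\in\mathbb R^{n-1}\times\mathbb R$ in which $d=(0,1)$. Put $\Xi_i=\{\nabla f_i(\bar x)\}$ if $f_i$ is differentiable at $\bar x$, and $\Xi_i=\partial^cf_i(\bar x)$ otherwise. Every $(\eta,\zeta)\in\Xi_i$ has $\zeta<0$, so we may define
$$B_i=\{\eta/\zeta:(\eta,\zeta)\in\Xi_i\},\qquad i\in N.\tag{3.2}$$
The set $B_i$ is compact. It is convex because $B_i\times\{1\}$ is a hyperplane section of the convex cone $-cone\,\Xi_i$.

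**Lemma 3.1.** *In this setting, suppose that $\bar x$ is efficient, (GCQ$_s$) holds and $d\in L^I$. Then the family (3.2) has depth at most $s$.*

*Proof.* Suppose that $u\in\bigcap_{j\in E}U_j$, where $E\subseteq N$ and $|E|=s+1$. Put $A=I\setminus E$. Let $v=(y,t)\in T(M^A;\bar x)$, and choose $x_k=\bar x+\varepsilon_kv_k\in M^A$ as in Definition 2.1.

By efficiency, for each $k$ some $j\in E$ satisfies $f_j(x_k)\ge f_j(\bar x)$. As in the proof of [6, Theorem 3.1], we pass to a subsequence on which $j$ is constant. Differentiability or $\partial^c$-quasiconcavity of $f_j$ then gives
$$\langle\xi,v\rangle\ge0\quad\text{for all }\xi\in\Xi_j.\tag{3.3}$$
For $i\in N\setminus E$ we have $f_i(x_k)\le f_i(\bar x)$, and therefore
$$\langle\xi,v\rangle\le0\quad\text{for some }\xi\in\Xi_i.\tag{3.4}$$
This is clear if $f_i$ is differentiable at $\bar x$. Otherwise it follows from the Lipschitz property, which gives
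$$(-f_i)^o(\bar x;v)\ge\limsup_k\frac{f_i(\bar x)-f_i(x_k)}{\varepsilon_k}\ge0.$$

For $\xi=(\eta,\zeta)$ we have $\langle\xi,v\rangle=\zeta(\langle\eta/\zeta,y\rangle+t)$ with $\zeta<0$. Hence (3.3) and (3.4) become
$$\sigma_j(y)\le-t\le\sigma_i(y)\qquad\forall\,i\in N\setminus E,$$
where the first inequality also holds if $N=E$. Thus the minimum defining $\sigma(y)$ is attained at some $j'\in E$. Since $y\in R_{j'}$ and $u\in U_{j'}$, we get
$$\langle u,y\rangle+t\le\sigma(y)+t\le0.$$
So the linear functional $(y,t)\mapsto\langle u,y\rangle+t$ is nonpositive on $cl\,co\,T(M^A;\bar x)$. Its value at $d\in L^I$ is $1$, which contradicts (GCQ$_s$). □

We now bound the size of a family of given depth. The second moment argument in the next proof is due to Gorodzha [5]. For $s=1$ the bound amounts to the theorem of Danzer and Grünbaum [3] on antipodal sets.

**Lemma 3.2.** *If a family of singletons $B_i=\{b_i\}\subseteq\mathbb R^{n-1}$, $i\in N$, has depth at most $s$, then $|N|\le2^{n-1}s$. If $n\ge2$ and equality holds, then the points $b_i$ are the vertices of an $(n-1)$-dimensional parallelotope, each occurring $s$ times.*

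*Proof.* Let $P=co\{b_i:i\in N\}$. After a translation, $0\in P$. Put $V=lin\,P$ and $l=\dim V$. If $l=0$, every $U_i$ contains $0$, so $|N|\le s$. Let $l\ge1$. We claim that
$$\text{each } w\in V \text{ belongs to } ri\,P-b_j \text{ for at most } s \text{ indices } j.\tag{3.5}$$
Indeed, if $b_j+w\in ri\,P$, then $b_j+w+b_j/\tau\in P$ for all large $\tau$. For $y\in R_j$ the point $b_j$ minimizes $\langle\cdot,y\rangle$ on $P$, and so $\langle-\tau w,y\rangle\le\langle b_j,y\rangle$. Thus $-\tau w\in U_j$ for all large $\tau$, and (3.5) follows.

Let $\varphi_\pm=\sum_{j\in N}\mathbf 1_{P\pm b_j}$, and take volumes and integrals in $V$. Translation by $-b_i-b_j$ maps $(P+b_i)\cap(P+b_j)$ onto $(P-b_j)\cap(P-b_i)$. Therefore, by (3.5),
$$\int\varphi_+^2=\int\varphi_-^2\le s\int\varphi_-=s|N|\operatorname{vol}P.$$
The function $\varphi_+$ vanishes outside $2P$. The Cauchy-Schwarz inequality now gives
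$$(|N|\operatorname{vol}P)^2\le2^l\operatorname{vol}P\cdot s|N|\operatorname{vol}P,$$
that is, $|N|\le2^ls$.

Suppose that $n\ge2$ and $|N|=2^{n-1}s$. Then $l=n-1$. By (3.5), a direction illuminates $b_j$ for at most $s$ indices $j$. Any weighted system admissible for $I^*(P)$ illuminates each $b_j$, interior or not, with weight at least $1$. Summing over $j$ gives $|N|\le sI^*(P)$, so $P$ is a parallelotope by Lemma 2.1.

In affine coordinates with $P=[-1,1]^l$, consider the $2^l$ directions in $\{-1,1\}^l$. A vertex is illuminated by one of them, and any other point of $P$ by at least two. There are at most $2^ls=|N|$ incidences between these directions and the indices $j$. So every $b_j$ is a vertex. Each vertex occurs at most $s$ times, hence exactly $s$ times. □

**Lemma 3.3.** *Let $(n-2)s\le1$. Every family $(B_i)_{i\in N}$ as in Definition 2.3 with depth at most $s$ satisfies $|N|\le2^{n-1}s$.*

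*Proof.* Since $U_i\ne\emptyset$, no such family exists for $s=0$. The case $n=1$ is trivial, because $\mathbb R^0$ is a point.

Let $n=2$, and put $\alpha=-\sigma(-1)$ and $\beta=\sigma(1)$. Each $U_i$ is nonempty and is one of $\mathbb R$, $[\alpha,\infty)$, $(-\infty,\beta]$, $[\alpha,\beta]$. So it contains $\alpha$ or $\beta$, and $|N|\le2s$.

It remains to treat $n=3$, $s=1$. We may assume $|N|\ge2$. The sets $U_i$, and hence the sets $B_i$, are pairwise disjoint. We identify $R_i$ with its intersection with the unit circle. This compact set is nonempty, since otherwise $U_i=\mathbb R^2$. For $i\ne j$ we have the following facts.

(a) *The set $R_i\cup R_j$ lies in no open half circle.* Otherwise some $w$ satisfies $\langle w,y\rangle\le-1$ on this set, and $\tau w\in U_i\cap U_j$ for large $\tau$.

(b) *The circle is the union of two closed arcs, meeting only at their endpoints, which contain $R_i$ and $R_j$ respectively.* This is a standard property of envelopes of support functions, cf. [12]. To check it, choose orthonormal coordinates with $\delta=\min_{B_j}u_1-\max_{B_i}u_1>0$. Along each of the lines $y_2=\pm1$, the function $\sigma_j-\sigma_i$ increases at rate at least $\delta$, so it has exactly one zero there. It is positive at $(1,0)$ and negative at $(-1,0)$. Thus $\{\sigma_i\le\sigma_j\}$ and $\{\sigma_j\le\sigma_i\}$ are the required arcs.

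(c) *If two distinct points of $R_i$ cut the circle into two closed arcs, then one of these arcs contains $R_j$.* This follows from (b).

Suppose first that some $R_i$ contains an antipodal pair $\pm y$. Take $b\in B_i$, and let $\Lambda$ be the line through $b$ orthogonal to $y$. For $j\ne i$ we have $\sigma_j(\pm y)\ge\sigma_i(\pm y)\ge\pm\langle b,y\rangle$, so $B_j$ meets $\Lambda$. By (c), one of the two unit vectors $w$ parallel to $\Lambda$ satisfies $\langle w,\cdot\rangle\le0$ on $R_j$. Then $U_j\supseteq B_j+\mathbb R_+w$ contains a ray of $\Lambda$ with direction $w$. Two rays of $\Lambda$ with the same direction meet, so $|N|\le3$.

Now suppose that no $R_i$ contains an antipodal pair. Call $i$ *narrow* if $R_i$ lies in an open half circle, and *wide* otherwise. There is at most one wide index. Indeed, if $i$ and $j$ were both wide, both arcs in (b) would have length $\pi$, and $R_i$ would contain both endpoints of its arc.

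For narrow $i$, let $\Gamma_i$ be the shortest closed arc containing $R_i$. Its length is less than $\pi$ and its endpoints belong to $R_i$. By (a) and (c), no $R_j$ with $j\ne i$ meets the interior of $\Gamma_i$. By (a), none of these arcs contains another. Hence they have disjoint interiors and can be ordered cyclically.

Suppose that there are $c\ge4$ narrow indices. Let $\ell_1,\dots,\ell_c$ be the lengths of their arcs in cyclic order, and let $\gamma_k\ge0$ be the gap after the $k$th arc. By (a), $\ell_k+\gamma_k+\ell_{k+1}\ge\pi$, with indices modulo $c$. Summing gives
$$c\pi\le4\pi-\sum_k\gamma_k.$$
So $c=4$, all gaps vanish, and $\ell_k+\ell_{k+1}=\pi$. The four arcs therefore cover the circle, and their endpoints form two antipodal pairs. For a wide index $j$, the set $R_j$ would consist of such endpoints, at most one from each pair. It would then lie in an open half circle, which is impossible.

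Thus there are either four narrow indices and no wide one, or at most three narrow indices and at most one wide one. In both cases $|N|\le4$. □

The next two theorems are the counterparts of [6, Theorem 3.3] for an arbitrary feasible set. They need no closedness assumption.

**Theorem 3.1.** *Let $\bar x$ be an efficient solution of (MOP) at which (GCQ$_s$) holds, and let $d\in L^I$. Let $N$ be the set of indices $i$ such that $f_i$ is differentiable at $\bar x$ and $f_i^o(\bar x;d)<0$. Then*
$$|N|\le2^{n-1}s.$$
*If $n\ge2$, $s\ge1$ and equality holds, then the vectors $\nabla f_i(\bar x)/\langle\nabla f_i(\bar x),d\rangle$, $i\in N$, are the vertices of an $(n-1)$-dimensional parallelotope, each occurring $s$ times.*

*Proof.* If $N\ne\emptyset$, the sets (3.2) are singletons. Apply Lemmas 3.1 and 3.2. □

**Theorem 3.2.** *Let $(n-2)s\le1$. Let $\bar x$ be an efficient solution of (MOP) at which (GCQ$_s$) holds and every $f_i$ is $\partial^c$-quasiconcave. Then for each $d\in L^I$, at most $2^{n-1}s$ indices $i$ satisfy $f_i^o(\bar x;d)<0$.*

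*Proof.* If there are such indices, apply Lemmas 3.1 and 3.3 to the set $N$ of all of them. □

To pass to multipliers we use the convex cones
$$D=cone\ co\bigcup_{j\in J(\bar x)}\partial^cg_j(\bar x)+lin\{\nabla h_k(\bar x):1\le k\le r\},\qquad G=D+cone\ co\bigcup_{i\in I}\partial^cf_i(\bar x).$$
The cone $D$ is the one assumed closed in [6]. The polar cones of $D$ and $G$ are $L^\emptyset$ and $L^I$.

**Theorem 3.3.** *Let $\bar x$ be an efficient solution of (MOP) at which (GCQ$_s$) holds. Assume that either all $f_i$ are differentiable at $\bar x$, or $(n-2)s\le1$ and all $f_i$ are $\partial^c$-quasiconcave at $\bar x$.*

*(a) If $D$ is closed and $p>2^{n-1}s$, then the weak KKT conditions hold.*

*(b) If $G$ is closed, then there is a multiplier with $\lambda_i>0$ for all but at most $2^{n-1}s$ indices $i$.*

*Proof.* (a) Let $C=co\bigcup_i\partial^cf_i(\bar x)$. This set is compact, so $C+D$ is closed and convex. If $0\notin C+D$, strict separation gives $d\in L^\emptyset$ with $f_i^o(\bar x;d)<0$ for all $p$ indices. This contradicts Theorem 3.1 or 3.2. Hence
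$$0=\sum_i\lambda_i\xi_i+\sum_{j\in J(\bar x)}\mu_j\xi'_j+\sum_k\nu_k\nabla h_k(\bar x)$$
with $\xi_i\in\partial^cf_i(\bar x)$, $\xi_j'\in\partial^cg_j(\bar x)$, nonnegative $\lambda_i,\mu_j$, and $\sum_i\lambda_i=1$. This implies (3.1).

(b) Let $Z=\{i:0\notin\partial^cf_i(\bar x)+G\}$. For $i\in Z$, strict separation gives $d_i\in L^I$ with $f_i^o(\bar x;d_i)<0$. By sublinearity, $d=\sum_{i\in Z}d_i$ lies in $L^I$ and satisfies $f_i^o(\bar x;d)<0$ for all $i\in Z$. So $|Z|\le2^{n-1}s$.

For each $i\notin Z$, the inclusion $0\in\partial^cf_i(\bar x)+G$ gives a multiplier with $\lambda_i\ge1$. The sum of these multipliers has the required property. □

**Remark 3.1.** Efficiency cannot be replaced by weak efficiency, and the assumption on the objectives cannot be omitted. Take $n=p=2$ and $\bar x=0$.

For $f=(x_1,x_2)$ and $g=x_1^2x_2^2$, no feasible point strictly decreases both objectives, so the origin is weakly efficient. For $f_1=f_2=|x_1|-x_2$ and $g=(x_1^2-x_2^2)^2$, the origin is efficient. In both problems $M^A$ is a closed cone with $co\,M^A=L^A$ for $|A|\le1$, so (SGCQ$_0$) holds. Yet (3.1), tested at $v=(-1,-1)$ and $v=(0,1)$ respectively, forces $\lambda=0$.

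## 4. Examples Showing that the Bounds are Sharp

Throughout this section $\bar x=0$ and there are no equality constraints. We repeatedly use the inclusion $Q^j\subseteq M^A$ for $j\notin A$. First we show that the number $2^{n-1}s$ cannot be lowered.

**Proposition 4.1.** *Let $n\ge2$, $1\le s\le p-1$ and $z=\min\{p,2^{n-1}s\}$. There is a problem (MOP) with two Lipschitz constraints and with $C^\infty$ objectives, $\partial^c$-quasiconcave at $0$, such that $0$ is efficient, (SGCQ$_s$) holds, $D$ and $G$ are closed, and every multiplier has $\lambda_1=\dots=\lambda_z=0$.*

*Proof.* Write $x=(y,t)\in\mathbb R^{n-1}\times\mathbb R$. Choose $b_1,\dots,b_z\in\{-1,1\}^{n-1}$, using each vector at most $s$ times. Let $\chi(\tau)=e^{-1/\tau}$ for $\tau>0$ and $\chi(\tau)=0$ for $\tau\le0$. Put $c=1-\cos(2\pi/p)>0$ and
$$\theta_j(y)=\chi(\|y\|)\left[\cos\Big(\frac1{\|y\|}-\frac{2\pi j}p\Big)-\cos\frac{2\pi}p\right],\qquad\theta_j(0)=0.$$
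The functions $\theta_j$ and $\chi(\|y\|)$ are $C^\infty$, and all their derivatives vanish at $0$. Define
$$f_j(x)=\begin{cases}-\langle b_j,y\rangle-t-c\chi(\|y\|)+\theta_j(y),&j\le z,\\ \theta_j(y),&j>z,\end{cases}$$
$$g_1(x)=\chi\big(\chi(\|x\|^2)\big)-\sum_{j=1}^p\chi(f_j(x)),\qquad g_2(x)=-\|y\|.$$

Let $a_j=\nabla f_j(0)$. For $j\le z$ we have $a_j=(-b_j,-1)$ and $f_j(x)\le\langle a_j,x\rangle$, while $a_j=0$ for $j>z$. So every $f_j$ is $\partial^c$-quasiconcave at $0$.

Both constraints are active at $0$, with $\nabla g_1(0)=0$ and $g_2^o(0;(y,t))=\|y\|$. Thus $D=\{t=0\}$ and $G=\{t\le0\}$ are closed. Taking $v=(0,1)$ in (3.1) gives $\lambda_1=\dots=\lambda_z=0$.

If $x\ne0$ is feasible, then $g_1(x)\le0$ forces $f_j(x)>0$ for some $j$. So $0$ is efficient. Since $\chi$ is nondecreasing, we also have
$$f_j(x)\ge\chi(\|x\|^2)\text{ for some }j\quad\Longrightarrow\quad x\in S.\tag{4.1}$$

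We claim that for $j\in I$ and $v=(w,1)$ with $\|w\|=1$,
$$\langle a_j,v\rangle=0\ \text{ and }\ \langle a_i,v\rangle\le0\ \ \forall\,i\in I\quad\Longrightarrow\quad v\in T(Q^j;0).\tag{4.2}$$
Put $\varepsilon_k=1/(2\pi(k+j/p))$ and $x_k=(\varepsilon_kw,\ \varepsilon_k-c\chi(\varepsilon_k))$. Then $x_k/\varepsilon_k\to v$, and
$$f_i(x_k)=\varepsilon_k\langle a_i,v\rangle+\theta_i(\varepsilon_kw)\qquad\forall\,i\in I.$$
For $i\ne j$ this is nonpositive, since $\cos(2\pi(j-i)/p)\le\cos(2\pi/p)$. For $i=j$ it equals $c\chi(\varepsilon_k)$. As $\|x_k\|^2=O(\varepsilon_k^2)$, this exceeds $\chi(\|x_k\|^2)$ for large $k$. By (4.1), $x_k\in Q^j$, which proves (4.2).

Let $b_{jl}$ denote the $l$th coordinate of $b_j$. For $1\le l\le n-1$, (4.2) gives
$$(-b_{jl}e_l,1)\in T(Q^j;0)\quad(j\le z),\qquad(\pm e_l,1)\in T(Q^j;0)\quad(j>z).\tag{4.3}$$
Let $|A|\le p-1-s$. Then $I\setminus A$ has at least $s+1$ elements. So it contains either an index greater than $z$, or two indices $i,j\le z$ with $b_i\ne b_j$. In both cases (4.3) yields an $l$ such that $(e_l,1)$ and $(-e_l,1)$ belong to $T(M^A;0)$. Hence $(0,1)\in co\,T(M^A;0)$.

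If $A$ contains an index $i\le z$, then $L^A=\mathbb R_+(0,1)$ and the required inclusion follows. Otherwise $L^A=\mathbb R(0,1)$. In that case, for small $\varepsilon>0$, the point $(0,-\varepsilon)$ is feasible by (4.1) with $j=1$, and every $f_i$ with $i\in A$ vanishes there. Thus also $(0,-1)\in T(M^A;0)$. This proves (SGCQ$_s$). □

**Remark 4.1.** The constraint $g_2$ does not change the feasible set. It narrows the linearizing cones, as the Clarke linearization of [6] allows. Proposition 4.1 makes no claim about problems whose constraints are all smooth.

**Remark 4.2.** For $s=1$ and $p=2^{n-1}$, linear objectives suffice. Let $b_j$ run through $\{-1,1\}^{n-1}$ and take
$$f_j=-\langle b_j,y\rangle-t,\qquad g_1=\big(t-\|y\|_1+\|y\|^2\big)^3,\qquad g_2=-\|y\|.$$
Here $\partial^cg_1(0)=\{0\}$, and $\max_jf_j=\|y\|_1-t$ is positive on $S\setminus\{0\}$. If $b_{jl}w_l<0$ for all $l$, then $(\varepsilon w,\ \varepsilon\|w\|_1-\varepsilon^2\|w\|^2)\in Q^j$ for small $\varepsilon>0$. Since tangent cones are closed, (4.3) follows, and the proof ends as before.

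Next we show that the restriction $(n-2)s\le1$ cannot be relaxed. In the example, the sets (3.2) are long segments. They lie on lines with no triple point when $n=3$, and on pairwise skew lines when $n\ge4$. Segments and skew lines are familiar obstructions in separation problems for convex sets, cf. Tverberg [15].

**Proposition 4.2.** *Let $(n-2)s\ge2$ and $p\ge s+1$. There is a problem (MOP) with one polynomial constraint, in which each objective is the minimum of two linear functions, such that $0$ is efficient, $D$ and $G$ are closed,*
$$co\,T(M^A;0)=\mathbb R^n\qquad\text{whenever }|A|\le p-1-s,\tag{4.4}$$
*and every multiplier has $\lambda=0$. In particular (SGCQ$_s$) holds and the weak KKT conditions fail.*

*Proof.* Identify $x\in\mathbb R^n$ with the polynomial $x(\tau)=x_1+x_2\tau+\dots+x_n\tau^{n-1}$. Let $x'$ be its derivative, and put $\rho(x)=x_2^2+\dots+x_n^2$. Define
$$f_j(x)=x(j)-p\,|x'(j)|\quad(j\in I),\qquad g(x)=\prod_{j=1}^p\Big[x'(j)^2+\big(x(j)-\rho(x)\big)^2\Big].$$

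A point $x$ is feasible if and only if $x'(j)=0$ and $x(j)=\rho(x)$ for some $j$. For that index $f_j(x)=\rho(x)$. If $\rho(x)=0$, then $x$ is constant and $x(j)=0$, so $x=0$. Thus every nonzero feasible point has a positive objective, and $0$ is efficient.

Since $g\ge0=g(0)$, we have $\nabla g(0)=0$. So $D=\{0\}$, and $G$ is finitely generated, hence closed. Moreover $f_j^o(0;v)=v(j)+p|v'(j)|$. Taking for $v$ the constant polynomial $-1$ in (3.1) gives $\lambda=0$.

Fix $j\in I$ and let $v(\tau)=\pm(\tau-j)^k$ with $2\le k\le n-1$. For $i\ne j$,
$$f_i(v)\le|i-j|^{k-1}\big(|i-j|-pk\big)<0.$$
The polynomial $x_\varepsilon(\tau)=\varepsilon v(\tau)+\varepsilon^2\rho(v)$ satisfies $x_\varepsilon'(j)=0$ and $x_\varepsilon(j)=\rho(x_\varepsilon)$, so it is feasible. For $i\ne j$ and small $\varepsilon>0$,
$$f_i(x_\varepsilon)=\varepsilon f_i(v)+\varepsilon^2\rho(v)<0.$$
Hence $v\in T(Q^j;0)$. It follows that $co\,T(Q^j;0)$ contains the space $V_j$ of all polynomials in $\mathbb R^n$ divisible by $(\tau-j)^2$.

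Let $|A|\le p-1-s$. The convex cone $co\,T(M^A;0)$ contains $\sum_{j\notin A}V_j$, a sum of at least $s+1$ subspaces. If $n\ge4$, then $s\ge1$, and for $i\ne j$
$$\dim(V_i+V_j)=2(n-2)-(n-4)=n.$$
If $n=3$, then $s\ge2$, and any three of the polynomials $(\tau-j)^2$ are linearly independent, by the Vandermonde determinant. In both cases (4.4) follows. □

**Remark 4.3.** The same example limits what convexity of the feasible set can give. Remove the constraint and add $g$ as an objective $f_{p+1}$. Then $S=\mathbb R^n$, the origin is efficient, and all objectives are $\partial^c$-quasiconcave there.

If $p+1\notin A$, then $M^A$ is a closed cone containing $L^A$, because $f_i\le f_i^o(0;\cdot)$ for $i\le p$. If $p+1\in A$ and $A$ omits at least $s+1$ indices, then (4.4) applies. So (SGCQ$_s$) holds, and so do all hypotheses of [6, Theorems 3.2 and 3.4]. Still $\lambda_1=\dots=\lambda_p=0$. Hence, for $(n-2)s\ge2$, those theorems cannot be strengthened to give two positive objective multipliers, even under (SGCQ$_s$).

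Combining the two sections gives the exact number of objectives that the level sets must involve.

**Theorem 4.1.** *Let $n\ge2$ and $0\le q\le p-1$. Consider the following assertion: the weak KKT conditions hold at every efficient solution $\bar x$ at which $D$ is closed and $L^A\subseteq cl\,co\,T(M^A;\bar x)$ for all $|A|\le q$.*

*(a) The assertion is true for all problems (MOP) with objectives differentiable at $\bar x$ if and only if*
$$q\ge p-\lceil p/2^{n-1}\rceil.\tag{4.5}$$

*(b) It is true for all problems (MOP) with objectives $\partial^c$-quasiconcave at $\bar x$ if and only if (4.5) holds and $(n-2)(p-1-q)\le1$.*

*Proof.* Put $s=p-1-q$. The qualification in the assertion is (SGCQ$_s$), and (4.5) is equivalent to $p>2^{n-1}s$. Sufficiency follows from Theorem 3.3(a). If $p\le2^{n-1}s$, Proposition 4.1 gives a counterexample in both classes. If $(n-2)s\ge2$, Proposition 4.2 gives one in the second class. □

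**Remark 4.4.** Let $n,p\ge2$ and $q=1$. Suppose that (GGCQ) of [6] is required for every $i$, and that $\bar x$ is efficient. Then the same proof shows that convexity of $S$ can be dropped from [6, Theorem 3.4] if and only if $p=2$ or $(n,p)=(2,3)$.

The least admissible values of $q$ in Theorem 4.1 are collected in Table 1.

| Variables | Differentiable objectives | $\partial^c$-quasiconcave objectives |
|---|---|---|
| $n=2$ | $\lfloor p/2\rfloor$ | $\lfloor p/2\rfloor$ |
| $n=3$ | $\lfloor 3p/4\rfloor$ | $p-1$ if $p\le4$, and $p-2$ if $p\ge5$ |
| $n\ge4$ | $p-\lceil p/2^{n-1}\rceil$ | $p-1$ |

Table 1. Number of objectives needed in the level sets for weak KKT conditions
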